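\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Abs}{\mathsf{AbstentionError}}
\newcommand{\Inj}{\mathsf{Inj}}
\newcommand{\Sm}{\mathsf{Sm}}
\newcommand{\fat}{\mathrm{fat}}

\title{Abstention Makes Every Domain Finite:\\ A Transfer Theorem for Learning under Adversarial Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
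In the injection model of Goel, Hanneke, Moran and Shetty, an adversary mixes arbitrary inputs into an i.i.d.\ stream, and the learner may abstain on the injected inputs for free. Existing guarantees concern binary classification, and each rests on a structural property of the hypothesis class. We prove a transfer theorem that needs no such property. It applies to every sequential problem with finitely many actions and outcomes whose cost is a function of the observed transcript.

Given a pool of unlabeled inputs, our learner guarantees on \emph{arbitrary} inputs the minimax cost of the game in which the adversary may use \emph{only inputs from the pool}. If the pool contains $n$ clean points hidden from the adversary, possibly among many contaminants, then in each of $T$ rounds it abstains on a clean input with probability $\tilde O(T/n)$. It follows that learning under injections with a known marginal, smoothed online learning, and worst-case learning on a finite domain are equivalent, up to polynomial changes of parameters. For an unknown marginal and oblivious injections, we obtain a general tradeoff between cost and abstention. In particular, every VC class is agnostically learnable with $\tilde O(T^{2/3})$ regret on the answered rounds and $\tilde O(T^{2/3})$ clean abstentions, and this exponent is optimal. The same theorem covers multiclass and partial concept classes, nonparametric regression, contextual bandits and conformal prediction.
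\end{abstract}

\section{Introduction}

Online learning is often easy when the inputs come from a known finite set and impossible when they are arbitrary. A class of VC dimension $d$ has at most $(N+1)^d$ behaviors on $N$ points, so the halving algorithm makes $O(d\log N)$ mistakes there. On the whole line, even thresholds admit no mistake bound. The same gap appears in agnostic classification, regression, contextual bandits and conformal prediction.

Goel, Hanneke, Moran and Shetty \cite{GHMS} proposed abstention as a way to cope with arbitrary inputs. In their model each input is either a clean draw from a distribution $\mu$ or an injection, and the learner is never told which. It is responsible for every answer it gives, but it pays for abstaining only on clean inputs. For realizable binary classification with $\mu$ known, they obtained error $O(d^2\log T)$. They asked what happens when $\mu$ is unknown, and they listed noisy labels, multiclass and partial concept classes, regression and conformal prediction as further directions.

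Later work has found the optimal realizable binary rates under oblivious injections \cite{BEGNY} and has treated agnostic binary classification for classes with small bracketing numbers \cite{Mon}. In each case the decision to abstain is built from the structure of the class, such as its shattered sets or its brackets. This leaves the scope of the method unclear.
\begin{center}
\emph{Which sequential problems can be protected against injections by abstaining?}
\end{center}
We show that, in a very general family of problems, it is enough to be easy on finite domains of polynomial size. When clean abstentions are required to be polynomially rare, this condition is also necessary. The learner measures the difficulty of an input by the value of the game that starts with it. It abstains when the input is more difficult than every member of a random part of an unlabeled pool.

\subsection{Main Contributions}

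\begin{itemize}
\item We prove a transfer theorem (Theorem~\ref{thm:main}). From a pool of inputs it builds a learner whose expected cost against every adversary is at most the value of the game restricted to the pool, with no additive or multiplicative loss. Its abstention rate is $\tilde O(T/n)$, where $n$ is the number of clean points in the pool. The cost need not be additive over rounds, and the feedback may depend on the action.

\item With samples from $\mu$, adaptive injections are no more harmful than an adversary confined to $\tilde O(T^2)$ known points (Theorem~\ref{thm:known}). We prove a converse, and we show that for each fixed $\mu$ the model is equivalent to smoothed online learning (Theorem~\ref{thm:equiv}).

\item With no access to $\mu$, and against oblivious injections, every problem that can be restarted admits a tradeoff between cost and abstention (Theorem~\ref{thm:unknown}). Up to logarithms, its dependence on $T$ is optimal for both realizable and agnostic classification.

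\item Substituting classical finite-domain bounds gives Table~\ref{tab}. To our knowledge, the only entries available before are the binary case of the first row \cite{BEGNY} and the binary case of the second row under a bracketing assumption \cite{Mon}.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Problem & Known $\mu$, adaptive & Unknown $\mu$, oblivious\\
\midrule
Realizable classification (binary, $K$ labels, partial) & $\tilde O(d)$ & $\tilde O(\sqrt{dT})$\\
Agnostic classification (binary, $K$ labels, partial) & $\tilde O(\sqrt{dT})$ & $\tilde O(d^{1/3}T^{2/3})$\\
Square-loss regression, $\fat_\gamma=O(\gamma^{-\beta})$, $0<\beta<2$ & $\tilde O(T^{\beta/(\beta+2)})$ & $\tilde O(T^{(\beta+2)/(\beta+4)})$\\
Adversarial contextual bandits, $K$ arms & $\tilde O(\sqrt{KdT})$ & $\tilde O((Kd)^{1/3}T^{2/3})$\\
Group-conditional conformal prediction & $\tilde O(\sqrt{dT})$ & $\tilde O(d^{1/3}T^{2/3})$\\
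\bottomrule
\end{tabular}
\caption{Expected mistakes, regret or coverage error on the answered rounds. Here $d$ is the VC or Natarajan dimension. In the middle column there is at most one clean abstention in expectation. In the last column the entry also bounds the clean abstentions.}
\label{tab}
\end{table}

All results are statistical. The learner evaluates a game tree, which in general takes exponential time.

\subsection{Related Work}

\paragraph{Adversarial injections.}
The model of \cite{GHMS} is an online counterpart of the selective classification model of \cite{GKKM}. For unknown $\mu$, Yu and Blanchard \cite{YB} obtained sublinear error for every VC class under oblivious injections, and Edelman and Goel \cite{EG} proved an $\Omega(\sqrt T)$ lower bound. Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY} obtained $O(d\log T)$ for known $\mu$ and the tight rate $\Theta(\sqrt{dT})$ for unknown $\mu$ and oblivious injections. We recover the first bound up to a constant and the second up to logarithms.

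Montasser \cite{Mon} obtained agnostic $\tilde O(T^{2/3})$ bounds for classes with small families of brackets of bounded VC dimension. This assumption does not follow from finite VC dimension \cite{vH}. We remove it for oblivious injections. The results of \cite{YB,EG,BEGNY,Mon} for structured classes with unknown $\mu$ and \emph{adaptive} injections are not implied by ours. Restarting in blocks with all past inputs as unlabeled data, which we do in Section~\ref{sec:unknown}, follows \cite{Mon}.

\paragraph{Smoothed and transductive learning.}
A smoothed adversary draws each input from a distribution of bounded density \cite{RST}. For classification and regression it is little stronger than an i.i.d.\ source \cite{HRS,BDGR}. The coupling behind these results places each input inside a small batch of i.i.d.\ points, and \cite{HHSY} study the resulting game, in which the learner is given such batches as hints. Our auxiliary game is of this kind. Injected inputs admit no such coupling, and we use a comparison of game values in its place. The use of game values as potentials follows \cite{RSS}.

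\paragraph{Conformal prediction and adaptive data analysis.}
Comparing the score of a new point with the scores of a sample is the rank test of conformal prediction \cite{VGS}. Our learner reuses its sample while its answers leak information about it. We control this by a union bound over transcripts, a standard tool of adaptive data analysis \cite{DFH}.

\section{Preliminaries}

To set measurability aside, we take the input space $\X$ to be countable. No bound depends on $\X$, and the proof of the main theorem applies to any $\X$ on which the value functions below are measurable.

\begin{definition}[Sequential problem]
A \emph{sequential problem} with horizon $T$ consists of:
\begin{itemize}
\item finite nonempty sets $\mathcal A$ of \emph{actions} and $\mathcal O$ of \emph{outcomes};
\item a nonempty closed convex set $\mathcal P$ of distributions on $\mathcal A$ (by default, all of them);
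\item a bounded real \emph{cost} $C(s)$ for each \emph{transcript} $s$, that is, each sequence of at most $T$ triples $(x,a,o)\in\X\times\mathcal A\times\mathcal O$;
\item for each $s$ and $x$, a nonempty set $\mathcal Y(s,x)$ of \emph{responses}, where a response $y$ assigns to each action $a$ a distribution $y(\cdot\mid a)$ on $\mathcal O$.
\end{itemize}
In a \emph{round on input $x$}, the learner picks $p\in\mathcal P$ and the adversary picks $y\in\mathcal Y(s,x)$. Then $a\sim p$ and $o\sim y(\cdot\mid a)$ are drawn with fresh randomness and shown to both, and $s$ becomes $s\circ(x,a,o)$. We write $q=|\mathcal A||\mathcal O|+1$.
\end{definition}

In classification, the action is the predicted label, the outcome is the true label, and $C$ is the number of mistakes or the regret. Our bounds depend on $q$ only logarithmically, so real values can be discretized finely.

For a function $V$ on transcripts and $|s|<T$, the value of playing one round on $x$ and then paying $V$ is
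\[
Q_V(s,x)=\min_{p\in\mathcal P}\ \sup_{y\in\mathcal Y(s,x)}\ \sum_{a,o}p(a)\,y(o\mid a)\,V\big(s\circ(x,a,o)\big).
\]
The minimum exists because $\mathcal P$ is compact and the supremum is Lipschitz in $p$. If $V\le V'$, then $Q_V\le Q_{V'}$.

\begin{definition}[Finite-domain value]
For a finite $S\subseteq\X$ and $B\le T$, set $W(s)=C(s)$ when $|s|=B$, and
\begin{equation}\label{eq:W}
W(s)=\max\Big\{C(s),\ \max_{x\in S}Q_W(s,x)\Big\}\qquad\text{when }|s|<B.
\end{equation}
Let $\Val_B(S)=W(\emptyset)$ and $\Val(B,N)=\sup_{|S|\le N}\Val_B(S)$.
\end{definition}

By backward induction, $\Val_B(S)$ is the minimax expected cost of the game without abstention in which the learner knows $S$, and the adversary picks inputs from $S$ and stops after at most $B$ rounds. In particular, the worst-case guarantee of any learner in this game bounds $\Val_B(S)$ from above. This includes learners with private randomness, since the conditional law of the next action given the transcript and the input lies in $\mathcal P$.

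\section{Abstention Framework}

\subsection{Protocol}

We use the protocol of \cite{GHMS}, with a general sequential problem in place of binary prediction.

\begin{framed}
\noindent\textbf{Protocol 1: A sequential problem with injections and abstention.}

\noindent A distribution $\mu$ on $\X$ is fixed, and $s=\emptyset$. For $t=1,\dots,T$, unless the adversary has chosen to stop:
\begin{enumerate}
\item The adversary declares the round \emph{injected} or \emph{clean}, without telling the learner.
\item In an injected round it chooses $x_t$. In a clean round $x_t\sim\mu$ is drawn independently of the past.
\item The learner sees $x_t$. If it \emph{answers}, a round is played on $x_t$. If it \emph{abstains}, $s$ is unchanged and nothing is revealed.
\end{enumerate}
\end{framed}

The adversary sees all past inputs, abstentions, actions and outcomes, but not the learner's private randomness. In general its injections are \emph{adaptive}. They are \emph{oblivious} if the injected rounds and their inputs are fixed in advance. In both cases the responses may depend on the past and on the current input.

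\subsection{Objective}

With $s$ the final transcript, the learner wants to keep both of the following small:
\[
\Cost=\E[C(s)],\qquad \Abs=\E\big[\#\{t:\text{round $t$ is clean and the learner abstains}\}\big].
\]
The cost covers all answered rounds, clean or injected. For realizable classification these are the two errors of \cite{GHMS}. For agnostic classification, the comparator is evaluated only on the answered rounds, which is the stricter of the two benchmarks in \cite{Mon}. Our upper bounds remain valid if labels are revealed after an abstention, since the learner can ignore them.

\section{Warm-up: A Single Rank Test}

A \emph{pool} is a list $P=(z_1,\dots,z_N)$ of inputs, with repetitions allowed. We say that it \emph{contains $n$ clean points} if the entries at some $n\ge1$ fixed positions are i.i.d.\ from $\mu$ and the other entries are fixed. The learner is told neither $\mu$ nor these positions.

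A new input will usually lie outside $P$, so we cannot simply run a learner designed for the domain $P$. Nor does it help to approximate the problem under $\mu$: as observed in \cite{GHMS}, a cover under $\mu$ says nothing about injected inputs. What we can do is compare the difficulty of the new input with that of the pool.

\begin{proposition}
Let $T=1$, and suppose that $P$ contains $n$ clean points. There is a learner with expected cost at most $\Val_1(P)$ that abstains on a clean input with probability at most $1/(n+1)$.
\end{proposition}

\begin{proof}
Give $x$ the score $Q_C(\emptyset,x)$. Abstain if the score exceeds $\Val_1(P)$, and otherwise play the minimizing $p$. The cost bound holds in both cases. A clean input is refused only if it has the strictly largest score among $n+1$ i.i.d.\ points.
\end{proof}

Two obstacles appear when $T>1$. First, the score must account for the later rounds, so it depends on the pool, and pool points are no longer exchangeable with a fresh input. Second, the learner's behavior reveals information about the pool, which the adversary can use to steer the game to a transcript where the test fails. The next section deals with both.

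\section{A Pool-based Learner for Every Sequential Problem}

We color the pool at random, with a reserve color $0$ and working colors $1,\dots,L$, where $L=2T$. The learner imagines a game in which the adversary goes through the working colors in order and plays at most one point of each. The score used with color $j$ is the value of continuing with the \emph{later} colors, so it does not depend on which of the remaining points have color $j$. This removes the first obstacle.

For the second obstacle, the learner checks each test before using it. If the test would reject many pool points of earlier colors, the learner discards the current color. Discarding can only weaken the imagined adversary. We will show that steering the learner into $T$ discards takes more information than the whole interaction can reveal.

Formally, let
\[
\Lambda=T\ln(4q)+\ln N,\qquad k=\lceil4\Lambda\rceil .
\]
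Independently for each $i\in[N]$, let the color $\chi(i)$ be $0$ with probability $1/2$, and each $j\in[L]$ with probability $1/(2L)$. Set $G_{L+1}=C$. For $j=L,\dots,1$, write $Q_j=Q_{G_{j+1}}$, set $G_j(s)=C(s)$ when $|s|=T$, and for $|s|<T$ define
\begin{align*}
G_j(s)&=\max\Big\{G_{j+1}(s),\ \max_{i:\chi(i)=j}Q_j(s,z_i)\Big\},\\
R_j(s)&=\{x\in\X: Q_j(s,x)>G_j(s)\}.
\end{align*}
A maximum over an empty set is $-\infty$. Call the pair $(s,j)$ \emph{crowded} if at least $k$ indices $i$ with $\chi(i)\le j$ satisfy $z_i\in R_j(s)$.

\begin{framed}
\noindent\textbf{Algorithm 1: Pool-based learning with abstention.}

\noindent Color the pool, and set $j=1$ and $s=\emptyset$. In each round $t$:
\begin{enumerate}
\item While $j\le L$ and $(s,j)$ is crowded, \emph{discard} color $j$ by setting $j\leftarrow j+1$.
\item Set the \emph{abstention region} $\Gamma_t$ to $R_j(s)$ if $j\le L$, and to $\X$ if $j=L+1$.
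\item Receive $x_t$. If $x_t\in\Gamma_t$, abstain.
\item Otherwise play a distribution $p$ attaining $Q_j(s,x_t)$, append $(x_t,a_t,o_t)$ to $s$, and set $j\leftarrow j+1$.
\end{enumerate}
\end{framed}

The \emph{record} of a round is $\bot$ if the learner abstains and $(a_t,o_t)$ otherwise, so there are $q$ possible records. We say that the inputs are \emph{blind to the pool} if there is a random seed $\omega$, independent of the pool and its coloring, such that each $x_t$ is a function of $\omega$ and the earlier records. This places no restriction on the responses.

\begin{theorem}[Transfer theorem]\label{thm:main}
For every sequential problem, Algorithm~1 has the following properties.
\begin{enumerate}
\item[(i)] \emph{Soundness.} For every pool $P$, every coloring and every adversary,
\[
\E[C(s)]\le \Val_T(P).
\]
\item[(ii)] \emph{Completeness.} If $P$ has size $N$ and contains $n$ clean points, and the inputs are blind to the pool, then
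\[
\E\Big[\max_t\mu(\Gamma_t)\Big]\le\frac{17\,\big(T\ln(4q)+\ln N\big)}{n}.
\]
\end{enumerate}
\end{theorem}

The region $\Gamma_t$ is fixed before $x_t$ is drawn. Hence the bound in (ii) also bounds the probability that round $t$ is a clean abstention.

We begin with soundness. An answered input is never more difficult than some option of the imagined adversary, so the value of the imagined game serves as a potential for the real one.

\begin{lemma}[Cost]\label{lem:sound}
For every pool, coloring and adversary, $\E[C(s)]\le G_1(\emptyset)\le\Val_T(P)$.
\end{lemma}

\begin{proof}
By definition, $C=G_{L+1}\le G_L\le\dots\le G_1$. Follow $G_j(s)$ as the pair $(s,j)$ changes. A discard does not increase it, and an abstention leaves it unchanged. If the learner answers on $x_t$, then $x_t\notin R_j(s)$. For every response, the conditional expectation of the new value therefore satisfies
\[
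\E\big[G_{j+1}(s\circ(x_t,a_t,o_t))\big]\le Q_j(s,x_t)\le G_j(s).
\]
Thus $G_j(s)$ is a bounded supermartingale that dominates $C(s)$, and optional stopping gives the first inequality.

Let $W$ be given by \eqref{eq:W} for the domain $P$ and horizon $T$. We have $G_{L+1}=C\le W$. If $G_{j+1}\le W$, then $Q_j(s,z_i)\le Q_W(s,z_i)\le W(s)$ for all $i$, and so $G_j\le W$. The second inequality follows by induction.
\end{proof}

We turn to completeness. Call a sequence of $T$ records a \emph{script}. Once $\omega$ is fixed, a script determines all the inputs; on scripts that cannot occur, define them arbitrarily. It therefore determines the transcripts $s_0,s_1,\dots$ after $0,1,\dots$ answered rounds. These transcripts do not depend on the pool or on the coloring. The actual play follows one of the $q^T$ scripts, padded with $\bot$ if it stops early. The next two lemmas assume the hypotheses of Theorem~\ref{thm:main}(ii).

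\begin{lemma}[The colors do not run out]\label{lem:colors}
The probability that $j=L+1$ at Step~2 of some round is at most $1/N$.
\end{lemma}

\begin{proof}
Condition on $\omega$ and on the pool. Suppose that the event occurs, and let $J\subseteq[L]$ be the set of discarded colors. Every other working color was used by an answered round, and at most $T-1$ rounds have been answered, so $|J|\ge T$. When $j\in J$ was discarded, exactly $m(j)=|[j-1]\setminus J|$ rounds had been answered. Hence, for some script and some $J$ with $|J|\ge T$,
\begin{equation}\label{eq:allcrowded}
(s_{m(j)},j)\text{ is crowded for every }j\in J.
\end{equation}
There are at most $q^T2^L=(4q)^T$ choices of the script and of $J$. Fix one for which the transcripts in \eqref{eq:allcrowded} exist and have length less than $T$.

Reveal the color classes in the order $L,L-1,\dots,1$. The classes above $j$ determine the function $Q_j$ and the set $I_j=\{i:\chi(i)\le j\}$. They also determine which pairs $(s,j')$ with $j'>j$ are crowded. Given these classes, each index in $I_j$ has color $j$ independently, with probability $1/(L+j)\ge1/(4T)$.

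Let $j\in J$ and $s=s_{m(j)}$. If $|I_j|<k$, then $(s,j)$ is not crowded. Otherwise take the $k$ indices of $I_j$ with the largest scores $Q_j(s,z_i)$, breaking ties by index. They are determined by the classes above $j$. If $(s,j)$ is crowded, all their scores exceed $G_j(s)$, so none of them has color $j$. The conditional probability that $(s,j)$ is crowded is thus at most $(1-\frac1{4T})^k\le e^{-k/(4T)}$.

Multiplying over $j\in J$, the event \eqref{eq:allcrowded} has probability at most $e^{-k/4}\le e^{-\Lambda}$. A union bound gives $(4q)^Te^{-\Lambda}=1/N$.
\end{proof}

The points of color $0$ affect which colors are discarded, but they play no part in defining the sets $R_j(s)$. They can therefore certify that the sets in use are small.

\begin{lemma}[Uncrowded regions are small]\label{lem:small}
Let $\rho$ be the largest value of $\mu(\Gamma_t)$ over the rounds with $j\le L$ at Step~2, or $0$ if there are none. Then $\E[\rho]\le(15.1\Lambda+2)/n$.
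\end{lemma}

\begin{proof}
Condition on $\omega$, on the coloring, and on the entries of nonzero color. The $n_0$ clean entries of color $0$ are still i.i.d.\ from $\mu$. Let $\mathcal R$ consist of the empty set and of all $R_j(s)$, where $j\in[L]$ and $s$ is a transcript of length less than $T$ arising from a script. This family is fixed by the conditioning, and
\[
|\mathcal R|\le 2T^2q^T+1\le(4q)^T\le e^\Lambda .
\]
Let $h(R)$ be the number of clean entries of color $0$ in $R$. Then $\E[2^{-h(R)}]=(1-\mu(R)/2)^{n_0}\le e^{-n_0\mu(R)/2}$. Consequently the variable
\[
Z=\max_{R\in\mathcal R}\Big(\tfrac12 n_0\,\mu(R)-h(R)\ln2\Big)
\]
satisfies $\E[e^Z]\le|\mathcal R|$, and Jensen's inequality gives $\E[Z]\le\Lambda$.

Every region counted in $\rho$ belongs to $\mathcal R$ and comes from an uncrowded pair, so it has $h(R)\le k-1<4\Lambda$. The empty set has $h=0$. Therefore $n_0\rho\le2Z+8\Lambda\ln2$. Since also $\rho\le1$, the conditional expectation of $\rho$ is at most
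\[
\frac{(2+8\ln2)\Lambda+1}{n_0+1}\le\frac{7.55\Lambda+1}{n_0+1}.
\]
Finally, $n_0$ is binomial with parameters $n$ and $1/2$, so $\E[1/(n_0+1)]\le2/(n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:sound}. By Lemmas~\ref{lem:colors} and~\ref{lem:small},
\[
\E\Big[\max_t\mu(\Gamma_t)\Big]\le\frac1N+\frac{15.1\Lambda+2}{n}\le\frac{17\Lambda}{n},
\]
where we used $N\ge n$ and $\Lambda\ge\ln8>2$.
\end{proof}

\begin{remark}[The order $T/n$ is necessary]
Let $T$ be even and $n\ge T$. Let $C(s)$ be $1$ if $s$ contains more than $T/2$ distinct inputs, and $0$ otherwise. Let $\mu$ spread mass $T/(8n)$ uniformly over $M$ light points and put the rest on one other point. With probability at least $3/4$, a pool of $n$ clean points has at most $T/2$ distinct entries, and then $\Val_T(P)=0$. A sound learner must then refuse at least half of any $T$ distinct light points. Inject $T$ uniformly random ones and let $M\to\infty$. In some round, $\Gamma_t$ contains an expected fraction at least $3/8-o(1)$ of the light points, so $\E[\mu(\Gamma_t)]=\Omega(T/n)$.
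\end{remark}

\section{Learning with Known Marginals}

When the learner can sample from $\mu$, it draws its own pool.

\begin{theorem}\label{thm:known}
For every sequential problem and $\alpha\in(0,1]$, there is a learner that uses $N_\alpha=O(\alpha^{-1}T^2\log(q/\alpha))$ private unlabeled samples from $\mu$ and, against adaptive injections, has
\[
\Cost\le\E_{P\sim\mu^{N_\alpha}}[\Val_T(P)]\le\Val(T,N_\alpha)
\qquad\text{and}\qquad \Abs\le\alpha .
\]
\end{theorem}

\begin{proof}
Run Algorithm~1 on $N$ samples. Let $\omega$ consist of the adversary's random bits and, for each round, the draw from $\mu$ that is used if the round is clean. By induction on $t$, the adversary's choices and the input $x_t$ are functions of $\omega$ and the earlier records. So the inputs are blind to the pool. Theorem~\ref{thm:main} with $n=N$ gives the cost bound and $\Abs\le17T(T\ln(4q)+\ln N)/N$. This is at most $\alpha$ for some $N$ of the stated order.
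\end{proof}

To state the converse, let $\Inj_\mu(\alpha)$ be the infimum of the worst-case $\Cost$ over learners that know $\mu$ and have $\Abs\le\alpha$ against all adaptive adversaries. Let $\Sm_\mu(\sigma)$ be the minimax cost, without abstention, against a \emph{$\sigma$-smoothed} adversary. Such an adversary draws each input from an adaptively chosen distribution $\nu\le\mu/\sigma$ and may stop at any time. Thus $\Sm_\mu(\sigma)$ is given by \eqref{eq:W} with horizon $T$ and with $\max_{x\in S}$ replaced by $\sup_{\nu\le\mu/\sigma}\E_{x\sim\nu}$.

\begin{theorem}[Three equivalent models]\label{thm:equiv}
Let $\Delta=\sup C-\inf C$. For all $\mu$, all $N\ge1$ and all $\alpha,\sigma\in(0,1]$:
\begin{enumerate}
\item[(a)] $\Inj_\mu(\alpha)\le\Val(T,N_\alpha)$;
\item[(b)] $\Val(T,N)\le\sup_{\mu'}\Sm_{\mu'}(1/N)$;
\item[(c)] $\Inj_\mu(\sigma T)\le\Sm_\mu(\sigma)\le\Inj_\mu(\alpha)+\Delta T\alpha/\sigma$.
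\end{enumerate}
\end{theorem}

Suppose that $\Delta$ is polynomial in $T$. In the worst case over $\mu$, the three values then agree up to an additive $1$ and polynomial changes in $N$, $1/\sigma$ and $1/\alpha$. By (c), injection and smoothing agree in this sense for each individual $\mu$.

\begin{proof}
Part (a) is Theorem~\ref{thm:known}. For (b), take $\mu'$ uniform on a set $S$ of size at most $N$. Every point mass on $S$ is at most $N\mu'$.

For the first inequality of (c), let $W$ be the value function of the smoothed game. Abstain on $R(s)=\{x:Q_W(s,x)>W(s)\}$, and otherwise play a minimizing $p$. If $\mu(R(s))\ge\sigma$, then $\nu=\mu(\cdot\mid R(s))$ is allowed and gives $\E_\nu Q_W(s,x)>W(s)$, a contradiction. So $\Abs\le\sigma T$. As in Lemma~\ref{lem:sound}, $W(s)$ is a supermartingale dominating $C(s)$, so $\Cost\le W(\emptyset)$.

For the second inequality, take a learner with $\Abs\le\alpha$. Against a smoothed adversary, follow this learner until it first wants to abstain, and play a fixed element of $\mathcal P$ from then on. Couple this with the injection play in which every smoothed input is injected and the adversary stops at the first abstention. The final transcripts coincide unless there is an abstention.

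Since $\nu\le\mu/\sigma$, the probability of a first abstention in round $t$ is at most $1/\sigma$ times the same probability with $x_t$ drawn from $\mu$. The latter is the abstention error against the adversary that plays as before for $t-1$ rounds, makes round $t$ clean, and stops. It is at most $\alpha$. So the transcripts differ with probability at most $T\alpha/\sigma$.
\end{proof}

\begin{remark}[The cost must be observable]\label{rem:hidden}
Theorem~\ref{thm:known} can fail if the cost depends on a secret fixed in advance. Let $\X=[M]$ and $\mathcal A=\{0,1\}$. The adversary secretly fixes a one-to-one map $\theta$ from binary strings of length less than $T$ to $\X$. It wins if all $T$ rounds are answered and $x_t=\theta(a_1\cdots a_{t-1})$ for all $t$. On a domain of $N$ points, random actions lose with probability at most $N2^{1-T}$. Now let $\mu$ and $\theta$ be uniform, and inject the inputs prescribed by $\theta$. The learner's view is within total variation $T^2/M$ of a clean stream, so it loses with probability at least $1-\alpha-T^2/M$. Hidden losses can still be handled when they have an observable upper bound in expectation, as we show for bandits in Section~\ref{sec:bandits}.
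\end{remark}

\section{Learning with an Unknown Distribution}\label{sec:unknown}

Theorem~\ref{thm:main} tolerates a contaminated pool, so the past inputs can serve as the pool. To let the pool grow, we restart the learner periodically.

\begin{definition}[Restartable problem]
A sequential problem is \emph{restartable} if $C(s\circ s')\le C(s)+C(s')$ and $\mathcal Y(s\circ s',x)\subseteq\mathcal Y(s',x)$ whenever these are defined.
\end{definition}

\begin{framed}
\noindent\textbf{Algorithm 2: Learning from the contaminated past.}

\noindent Split the rounds into consecutive blocks of length $B$. In each block, run a fresh copy of Algorithm~1 with horizon $B$. Its pool consists of one arbitrary fixed input and all the inputs of earlier blocks.
\end{framed}

\begin{theorem}\label{thm:unknown}
For every restartable problem, every $B\in[T]$ and every $\mu$, Algorithm~2 satisfies, against oblivious injections,
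\[
\Cost\le\lceil T/B\rceil\,\Val(B,T),\qquad
\Abs\le B+17\big(B\ln(4q)+\ln T\big)(1+\ln T).
\]
\end{theorem}

\begin{proof}
Every pool has size at most $T$. By restartability, the adversary's responses are legal in the game of the current block, and the total cost is at most the sum of the costs of the blocks. Theorem~\ref{thm:main}(i), applied conditionally on the past, bounds each of these by $\Val(B,T)$ in expectation.

Fix a block and let $\omega$ be its sequence of inputs. Because the injections are oblivious, $\omega$ is independent of the pool and its coloring, so the inputs are blind to the pool. For $i>B$, the pool in use at the $i$-th clean round contains at least $i-B$ clean points. By Theorem~\ref{thm:main}(ii), the learner abstains in that round with probability at most $17(B\ln(4q)+\ln T)/(i-B)$. Sum over $i>B$, and add $B$ for the first $B$ clean rounds.
\end{proof}

For realizable binary classification, this gives $\tilde O(dT/B)$ mistakes and $\tilde O(B)$ abstentions, which matches the lower bound of \cite{BEGNY} up to logarithms. For agnostic classification, it gives regret $\tilde O(T\sqrt{d/B})$. The next proposition shows that the dependence on $T$ and $B$ is optimal here too. Its proof adapts the block construction used for regret lower bounds in terms of the Littlestone dimension \cite{BPS}.

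\begin{proposition}\label{prop:lower}
Consider agnostic classification with thresholds on the dyadic rationals in $[0,1]$, and let $B\in[T]$. Suppose that a learner has $\Abs\le B/8$ for every $\mu$ and all oblivious injections. Then on some such instance its expected regret on the answered rounds is at least $T/(48\sqrt B)$. In particular, one of the two errors is $\Omega(T^{2/3})$. This holds even if all labels are revealed.
\end{proposition}

\begin{proof}
Let $r=\lfloor T/B\rfloor$ and $\gamma=1/(6\sqrt B)$, and draw fair bits $b_1,\dots,b_r$. Binary search gives points $u_1,\dots,u_r$, with $u_i$ determined by $b_1,\dots,b_{i-1}$, and a threshold $f$ with $f(u_i)=b_i$ for all $i$. Play $r$ blocks of length $B$. In block $i$ every input is $u_i$, and each label equals $b_i$ independently with probability $1/2+\gamma$.

For any fixed bits and any $i$, this is a legal oblivious instance in which $\mu$ is the point mass at $u_i$ and block $i$ is clean. So the learner abstains at most $B/8$ times in expectation in every block.

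During block $i$, the learner's view depends on $b_i$ only through fewer than $B$ labels. Each has Kullback--Leibler divergence at most $16\gamma^2$ between the two values of $b_i$. By Pinsker's inequality, the two views are within total variation $\sqrt{8B\gamma^2}\le1/2$. In each round, the learner therefore fails to output $b_i$ with probability at least $1/4$. Subtracting the abstentions, it outputs $1-b_i$ at least $B/8$ times per block in expectation. Each such output has expected excess loss $2\gamma$ over $f$, and an output $b_i$ has excess loss $0$. The expected regret is at least $r\cdot(B/8)\cdot2\gamma\ge T/(48\sqrt B)$, and some choice of the bits attains this average.
\end{proof}

\section{Applications}

It remains to bound finite-domain values. This involves neither injections nor abstention, and the arguments are classical. We use the standard guarantee of exponential weights \cite{CL}: with $e^H$ experts and losses in $[0,1]$, the weighted average loss has regret at most $\sqrt{BH/2}$ at all times up to $B$.

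For a class $\F$, let $H(N)$ be a number with the following property. On any $N$ points there is a set of at most $e^{H(N)}$ functions such that each $f\in\F$ agrees with one of them wherever $f$ is defined. For $d\ge1$ and $N\ge2$, we may take:
\begin{itemize}
\item $H(N)=d\ln(N+1)$ for VC dimension $d$, by the Sauer--Shelah lemma;
\item $H(N)=d\ln(NK^2)$ for $K$ labels and Natarajan dimension $d$ \cite{Nat};
\item $H(N)=O(d\log^2N)$ for partial binary classes of VC dimension $d$ \cite{AHHM}.
\end{itemize}

\subsection{Classification}

Actions and outcomes are labels, and a response is a label that does not depend on the action. In the realizable problem, let $C(s)$ be the number of mistakes if some $f\in\F$ is consistent with $s$, and $0$ otherwise. The halving algorithm gives
\[
\Val(B,N)\le H(N)/\ln2 .
\]
For binary classes, Theorem~\ref{thm:known} then gives $O(d\log T)$ mistakes and at most one clean abstention in expectation.

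In the agnostic problem, let $C(s)=\sum_t\one[a_t\ne o_t]-\min_{f\in\F}\sum_t\one[f(x_t)\ne o_t]$, where an undefined value counts as an error. Exponential weights gives $\Val(B,N)\le\sqrt{BH(N)/2}$.

\subsection{Regression}

Let $\F\subseteq[0,1]^\X$ have fat-shattering dimension $\fat_\gamma$ at scale $\gamma$. Round labels and predictions to multiples of $1/T$, which changes the total regret by $O(1)$. Let $C(s)=\sum_t(a_t-o_t)^2-\inf_{f\in\F}\sum_t(f(x_t)-o_t)^2$.

On any $N\ge2$ points, $\F$ has a sup-norm $\gamma$-cover whose size has logarithm $H_\gamma=O\big((1+\fat_{\gamma/4})\log^2(N/\gamma)\big)$ \cite{ABCH}. Exponential weights over this cover gives
\begin{equation}\label{eq:reg}
\Val(B,N)\le2\gamma B+\sqrt{BH_\gamma/2}+1 .
\end{equation}
For sharper rates we use the deterministic forecaster of \cite{GG}. For $1/B<\gamma<1$, its square-loss regret on any $B$ rounds is $O\big(1+H_\gamma+\sqrt B\int_0^\gamma\sqrt{H_u}\,du\big)$. The bound also holds at earlier times, because extending a sequence with the labels $f(x)$ cannot decrease the regret to $f$. If $\fat_\gamma=O(\gamma^{-\beta})$ with $0<\beta<2$, taking $\gamma=B^{-1/(\beta+2)}$ gives $\Val(B,N)=O\big(B^{\beta/(\beta+2)}\log^2(NB)\big)$.

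\subsection{Contextual Bandits}\label{sec:bandits}

There are $K$ arms and a policy class $\F\subseteq[K]^\X$. A response is a loss vector $\ell\in[0,1]^K$, and the outcome of pulling arm $I$ is a bit with mean $\ell(I)$. The regret is not observable, so we use an estimate of it as the cost.

Let $M=2KT$. An action is a pair $(I,w)\in[K]\times\{1/M,\dots,1\}$. Let $\mathcal P$ consist of the distributions with $\E[\one[I=i]/w]=1$ for every arm $i$. Define
\[
\hat\ell_t(i)=\frac{o_t\,\one[I_t=i]}{w_t},\qquad C(s)=\sum_to_t-\min_{f\in\F}\sum_t\hat\ell_t(f(x_t)).
\]
Every element of $\mathcal P$ makes $\hat\ell_t$ unbiased. Hence $\Cost$ bounds the expected regret to each fixed policy on the answered rounds.

On $N$ points, run Exp4 \cite{ACFS}, that is, exponential weights with rate $\eta$ on the estimated losses. Let $u_t$ be the induced distribution on arms. The standard bound for nonnegative losses is
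\[
\sum_t\langle u_t,\hat\ell_t\rangle-\min_{f}\sum_t\hat\ell_t(f(x_t))\le\frac{H(N)}\eta+\frac\eta2\sum_t\sum_iu_t(i)\hat\ell_t(i)^2 .
\]
Choose a distribution $p_t$ with entries in $\{1/M,\dots,1\}$ and $p_t(i)\ge(\lfloor(M-K)u_t(i)\rfloor+1)/M$. This is possible because these lower bounds sum to at most $1$. Draw $I_t\sim p_t$ and set $w_t=p_t(I_t)$. Since $p_t\ge(1-\frac1{2T})u_t$, we have, conditionally on the past, $\E[o_t]\le\E\langle u_t,\hat\ell_t\rangle+\frac1{2T}$ and $\E\sum_iu_t(i)\hat\ell_t(i)^2\le2K$. Optimizing $\eta$ gives $\Val(B,N)\le2\sqrt{KBH(N)}+1$.

\subsection{Conformal Prediction}

Let $\F\subseteq\{0,1\}^\X$ be a class of groups, and let $\tau\in(0,1)$ be the target coverage. The learner picks a threshold $a$ and predicts the set of labels whose nonconformity score is at most $a$. The outcome indicates whether the true label is covered.

As in \cite{GJNPR}, we need a continuity assumption on the scores. A response is a $\lambda$-Lipschitz distribution function $F$ for the true score, with $F(0)=0$ and $F(1)=1$. Thus $o=1$ with probability $F(a)$. Thresholds are multiples of $1/M$ in $[0,1]$, where $M=\lceil\lambda T\rceil$. The cost is the largest coverage error over groups and over intervals $I$ of thresholds:
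\[
C(s)=\max_{g\in\F,\ I}\Big|\sum_tg(x_t)\,\one[a_t\in I]\,(o_t-\tau)\Big| .
\]

We follow the argument of \cite{GJNPR}. On $N$ points, $C$ is the maximum of at most $2(M+1)^2e^{H(N)}$ signed sums. Run exponential weights on these sums, treating their increments as gains in $[-1,1]$. Given $x_t$, the weighted gain has the form $c(a)(o-\tau)$ with $|c|\le1$.

If $c(0)\ge0$, play $0$; otherwise, if $c(1)\le0$, play $1$. In both cases the expected gain is at most $0$. In the remaining case there are adjacent thresholds $a<a'$ with $c(a)<0\le c(a')$. Mix them so that $c$ has mean zero. The expected gain is then at most $F(a')-F(a)\le1/T$. Therefore
\[
\Val(B,N)\le\sqrt{2B\big(H(N)+\ln(2(M+1)^2)\big)}+1 .
\]

\subsection{The Resulting Guarantees}

\begin{corollary}
The bounds of Table~\ref{tab} hold, where $\tilde O$ hides factors polylogarithmic in $T$, $K$ and $\lambda$.
\end{corollary}

\begin{proof}
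In each problem above, $C$ is subadditive and the responses do not depend on $s$, so the problem is restartable. Moreover, $q$ is polynomial in $T$, $K$ and $\lambda$. The middle column is Theorem~\ref{thm:known} with $\alpha=1$. For the last column, apply Theorem~\ref{thm:unknown} with $B$ equal to the expression inside the $\tilde O$, rounded up. If that exceeds $T$, always abstain.
\end{proof}

\begin{corollary}
In either setting of Table~\ref{tab}, a class $\F\subseteq[0,1]^\X$ admits square-loss regret and abstention error $o(T)$, uniformly over $\mu$, if and only if $\fat_\gamma<\infty$ for every $\gamma>0$.
\end{corollary}

\begin{proof}
If all the dimensions are finite, combine \eqref{eq:reg} with Theorem~\ref{thm:known} for $\alpha=1$, or with Theorem~\ref{thm:unknown} for $B=\lceil\sqrt T\rceil$. The abstention error is $o(T)$, and the regret is at most $2\gamma T+o(T)$ for every $\gamma>0$.

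Conversely, let $\mu$ be uniform on a very large $\gamma$-shattered set with witness values $r(x)$. Make all rounds clean, and draw labels $o_t\in\{0,1\}$ with mean $r(x_t)$. With probability tending to one, no input repeats, and then some $f\in\F$ has $|f(x_t)-o_t|\le|r(x_t)-o_t|-\gamma$ for all $t$. This function beats the prediction $r(x_t)$ by at least $\gamma^2$ in every round, while no learner beats $r(x_t)$ in expectation. So the regret and the abstention error sum to $\Omega(\gamma^2T)$.
\end{proof}

\section{Discussion and Future Directions}

The resilience found in \cite{GHMS} does not depend on shattering, on realizability or on binary labels. Abstention lets a learner hold the adversary to the difficulty of a finite sample, in any problem whose cost it can observe. The limits of our argument suggest three directions.

\paragraph{Efficient potentials.}
The completeness proof uses only that the score for color $j$ depends on the later colors, and that the threshold is at least every score of color $j$. Exact game values could therefore be replaced by relaxations in the sense of \cite{RSS}. It would be useful to know which efficiently computable relaxations keep the rates of Table~\ref{tab}.

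\paragraph{Pools that the adversary has seen.}
With an unknown marginal and adaptive injections, the adversary knows the past inputs, and Lemma~\ref{lem:small} no longer applies. Structured binary classes can still be handled \cite{YB,EG,BEGNY,Mon}. We do not know a natural condition on general sequential problems that would play the same role.

\paragraph{Hidden costs.}
Remark~\ref{rem:hidden} rules out a transfer theorem for all costs that depend on a secret, yet contextual bandits transfer through an observable estimate. Finding the boundary between these cases would clarify how far the method extends to partial monitoring and reinforcement learning.

\end{document}
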